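# Sharp Structure-Agnostic Rates for Linear Functionals of Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure-agnostic minimax rates for linear functionals of an instrumental regression, a class that includes nonparametric instrumental variable and proximal causal estimands. For ordinary regression, Jin and Syrgkanis (2025) proved that first-order debiasing cannot be improved when the nuisance estimates are black boxes. Their proof relies on a continuous slicing covariate. We show that, for inverse problems, the presence of such a covariate decides the answer.

If regressors and instruments share a continuous covariate, black boxes of accuracy $\varepsilon$ yield the optimal error $n^{-1/2}+\varepsilon^2$, attained by first-order debiasing. If they share no covariate and one of the black boxes models the first stage, the optimal error is $n^{-1/2}+\varepsilon^3$, while every first-order estimator still has bias of order $\varepsilon^2$. Root-$n$ inference then needs nuisance rates of $n^{-1/6}$ in place of $n^{-1/4}$, with no smoothness or sparsity.

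The cubic rate is a case of a formula that holds, up to constants, at every anchor with bounded density and for five separate error levels. We also find sharp rates under source conditions, which separate first-stage models from regression oracles.

## 1 Introduction

We observe $n$ independent copies of $O=(X,Z,Y)\sim P$ and, independently, $n$ copies of a target observation $\tilde O\sim Q$. The parameter of interest is

$$\chi(P,Q)=\mathbb E_Q[m(\tilde O,\gamma)],\qquad\text{where}\quad \mathbb E_P[Y-\gamma(X)\mid Z]=0. \tag{1}$$

The map $m$ is known and linear in its second argument. When $X=Z$, the nuisance $\gamma$ is a regression function. Otherwise it solves an inverse problem, which is usually ill-posed (Newey and Powell, 2003; Ai and Chen, 2003).

**Example 1.1 (Instrumental variables).** Let $X$ be an endogenous regressor and $Z$ an instrument. For a smooth, compactly supported weight $w$, the weighted average derivative corresponds to $m(\cdot,\gamma)=-\int\gamma\,\partial_1w$. The mean outcome under a counterfactual law $Q$ of $X$ corresponds to $m(\tilde X,\gamma)=\gamma(\tilde X)$.

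**Example 1.2 (Proximal inference).** Let $X$ and $Z$ be two proxies of an unmeasured confounder. Let $P$ describe untreated units, and let $Q$ be the law of $X$ among treated units. Under the proximal identification conditions, $\mathbb E_Q[\gamma(\tilde X)]$ is the mean outcome that the treated would have had without treatment (Miao et al., 2018; Cui et al., 2024). Any observed confounders appear in both $X$ and $Z$.

First-order debiasing uses a second nuisance $\alpha$, which satisfies $\mathbb E_P[\alpha(Z)f(X)]=\mathbb E_Q[m(\tilde O,f)]$ for all $f$ (Severini and Tripathi, 2012). Given estimates $\hat\gamma,\hat\alpha$ from independent data, the debiased machine learning (DML) estimator is

$$\hat\chi_{\rm DML}=\mathbb Q_n[m(\tilde O,\hat\gamma)]+\mathbb P_n[\hat\alpha(Z)\{Y-\hat\gamma(X)\}]. \tag{2}$$

Its bias is at most the *strong* ($L^2$) error of one nuisance times the *weak* (projected) error of the other. Bounds of this kind underlie inference for (1) with machine-learned nuisances (Ghassami et al., 2022; Bennett et al., 2023; Shen et al., 2026).

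The structure-agnostic framework of Balakrishnan et al. (2023) asks whether such a bound can be improved when only the accuracy of the nuisance estimates is known. Jin and Syrgkanis (2025) showed that it cannot, for a broad class of functionals of generalized regressions. Their Assumptions 5.2 and 5.3 require an atomless covariate such that each nuisance is determined separately on each of its slices. They list a theory for more general functionals as an open direction. Problem (1) need not have a slicing covariate, because the value of $\gamma$ at one point can depend on the whole of $P$.

**Contributions and main message.** We give a minimax theory for (1), in which the optimality of first-order debiasing depends on the slicing covariate.

- Given only $\hat\gamma$ and $\hat\alpha$, the strong-times-weak rate of (2) is optimal.
- Given also a black-box estimate of the first stage, and no shared covariate, the bias can be reduced to a product of *three* errors, at a variance cost governed by the spectrum of that estimate. The resulting rate is optimal. With a continuous shared covariate, the cubic rate is unattainable.
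- Under source conditions, a first-stage model alone can give a cubic rate. Arbitrarily many calls to a regression oracle of the same accuracy cannot give even a quadratic one.

**Earlier work.** Known improvements on DML use smoothness (Robins et al., 2008; Bonvini et al., 2024), independent non-Gaussian noise (Jin et al., 2025), or access to the learner's hypothesis class (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Liu et al. (2026) study inadmissibility of DML in structure-agnostic models. Here the minimax rate itself improves, and the only regularity needed is a bounded density. That property survives arbitrary relabeling of the sample spaces.

Estimated operators are classical in inverse problems (Hall and Horowitz, 2005; Hoffmann and Reiss, 2008). Learned first stages and their singular functions have been used to estimate $\gamma$ itself (Hartford et al., 2017; Wang et al., 2022; Meunier et al., 2025). Our correction term has the form of the second-order statistics of Robins et al. (2008) and Newey and Robins (2018); see also Breunig and Chen (2021). To our knowledge, its structure-agnostic analysis and the lower bounds below are new.

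**Technical contributions.** The lower bounds rest on a family of densities that is affine in two perturbations and for which both inverse problems can be solved in closed form. This family takes the place of the invariant directions of Jin and Syrgkanis. We adapt their paired random signs to create a singular direction that the data cannot detect. A second prior lives on the singular functions of the estimated first stage. These have overlapping supports, so we replace the cellwise Hellinger bound of Robins et al. (2009) by a bound on posterior means.

### 1.1 Notation

All sample spaces are standard Borel. The empirical measures are $\mathbb P_n$ and $\mathbb Q_n$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the reference marginals of Section 3, and operators carry the operator norm. We write $(u\otimes v)f=u\langle v,f\rangle$. Constants $c,C$, and those hidden in $\asymp$, depend only on the bound $B$ below and, in Section 6, on the source parameters.

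## 2 Overview of the results

Each minimax rate is $n^{-1/2}$ plus the term in the table. The strong errors are $\varepsilon_\gamma,\varepsilon_\alpha$, the weak errors are $\delta_\gamma,\delta_\alpha$, and the source exponents are $\beta_\gamma,\beta_\alpha\in[0,1]$.

| Black boxes | Shared covariate | Additional term |
|---|---|---|
| $\hat\gamma,\hat\alpha$ | any or none | $\min\{\delta_\gamma\varepsilon_\alpha,\ \varepsilon_\gamma\delta_\alpha\}$ |
| $\hat\gamma,\hat\alpha$ and a first stage, all errors $\varepsilon$ | continuous | $\varepsilon^2$ |
| $\hat\gamma,\hat\alpha$ and a first stage, all errors $\varepsilon$ | none | $\varepsilon^3$ |
| first stage only, $\beta_\gamma+\beta_\alpha>1$ | none | $\varepsilon^{1+\beta_\gamma+\beta_\alpha}$ |
| regression oracle, $\beta=\max\{\beta_\gamma,\beta_\alpha\}$ | none | $\varepsilon^{(1+2\beta)/(1+\beta)}$ |

The mechanism is as follows. The bias of (2) is a bilinear form in the two nuisance errors, given by a conditional expectation operator. A continuous shared covariate gives that operator infinitely many large singular values. Without a shared covariate, a bounded density makes the operator Hilbert–Schmidt, so few singular values are large. A first-stage model locates the corresponding directions, and the bias along them can be estimated.

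## 3 A structure-agnostic framework for inverse problems

Write $X=(X',W)$ and $Z=(Z',W)$, where the shared covariate $W$ may be absent. Following Jin and Syrgkanis, we take the black-box estimates to be the nuisances of an *anchor* $(\hat P,\hat Q)$, and we use a binary outcome $Y\in\{-1,1\}$. The upper bounds only use $|Y|\le1$.

Let $\mu_X,\mu_Z$ be the marginals of $\hat P$. Let $\mu$ be the law with these marginals under which $X'$ and $Z'$ are independent given $W$, and $Y$ is an independent fair sign. For a pair $(P,Q)$, define $T:L^2(\mu_X)\to L^2(\mu_Z)$ and functions $r,a$ by

$$\langle g,Tf\rangle=\mathbb E_P[f(X)g(Z)],\qquad \langle r,g\rangle=\mathbb E_P[Yg(Z)],\qquad \langle a,f\rangle=\mathbb E_Q[m(\tilde O,f)].$$

The nuisances and the target then satisfy

$$T\gamma=r,\qquad T^*\alpha=a,\qquad \chi=\langle a,\gamma\rangle=\langle\alpha,r\rangle. \tag{3}$$

In particular, $\chi$ does not depend on which solutions are chosen. The anchor's objects are $\hat T,\hat r,\hat a,\hat\gamma,\hat\alpha$, and its target value is $\chi_0$. The operator $\hat Tf=\mathbb E_{\hat P}[f(X)\mid Z]$ is the estimated *first stage*.

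Fix $B\ge1$. Let $\mathcal Q$ be any family of target laws that contains $\hat Q$ and satisfies $\mathbb E_Q[m(\tilde O,f)^2]\le2B\|f\|^2$ for all $f$. The case $\mathcal Q=\{\hat Q\}$ is that of a known functional. Let $\mathcal P$ be the set of pairs such that $Q\in\mathcal Q$, $1/(2B)\le dP/d\mu\le2B$, and both equations in (3) have solutions in $L^2$.

**Assumption 3.1 (Anchor).** The following hold throughout.

1. The density $\hat p=d\hat P/d\mu$ lies in $[1/B,B]$, and $|\hat\gamma|,|\hat\alpha|\le B$.
2. The conditional laws of $X'$ and of $Z'$ given $W$ are atomless.
3. $\operatorname{Var}_\mu(\hat a(X)\mid W)\ge1/B$.

The third condition excludes functionals, such as $\mathbb E[Y]$, for which the instrument is not needed.

The uncertainty set $\mathcal M$ consists of the pairs in $\mathcal P$ that have solutions with

$$\begin{aligned}
&\|\gamma-\hat\gamma\|\le\varepsilon_\gamma,&&\|T(\gamma-\hat\gamma)\|\le\delta_\gamma,\\
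&\|\alpha-\hat\alpha\|\le\varepsilon_\alpha,&&\|T^*(\alpha-\hat\alpha)\|\le\delta_\alpha,\qquad\|T-\hat T\|\le\varepsilon_T.
\end{aligned}$$

Omitting the last constraint gives the set $\mathcal M_0$. The radii lie in $(0,1]$ and satisfy $n^{-1/2}\le\delta_\gamma\le\varepsilon_\gamma$ and $\delta_\alpha\le\varepsilon_\alpha$. When $W$ is absent, $\|T-\hat T\|$ is at most the $L^2$ error of the estimated density of $(X,Z)$.

The minimax risk $\mathfrak M_n(\mathcal M)$ is the infimum over estimators of the supremum over $\mathcal M$ of the $3/4$-quantile of $|\hat\chi-\chi|$. All upper bounds are proved for the root mean squared error (RMSE), so the rates hold for that risk too.

## 4 Error rates of first- and second-order debiasing

Put $D=\min\{\delta_\gamma\varepsilon_\alpha,\varepsilon_\gamma\delta_\alpha\}$.

Suppose that $W$ is absent. Then $\hat T$ has a singular value decomposition $\sum_{j\ge0}\sigma_j\,u_j\otimes v_j$, with $1=\sigma_0\ge\sigma_1\ge\cdots$ positive, $u_0=v_0=1$, and $\sum_j\sigma_j^2\le B$. Define

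$$e_\gamma(\sigma)=\min\{\varepsilon_\gamma,\delta_\gamma/\sigma\},\qquad e_\alpha(\sigma)=\min\{\varepsilon_\alpha,\delta_\alpha/\sigma\},\qquad R(\sigma)=\sigma\,e_\gamma(\sigma)e_\alpha(\sigma).$$

Thus $R(\sigma)\le D$ is the largest bias that a direction with singular value $\sigma$ can carry. The *spectral term* is

$$\Lambda_n=\inf_{t>0}\Big\{t+\frac{\sqrt{N(t)}}{n}\Big\},\qquad N(t)=\sum_{j:\,R(\sigma_j)>t}\sigma_j^{-2}.$$

If $R(\sigma_j)>t$, then $\sigma_j>t/(\varepsilon_\gamma\varepsilon_\alpha)$. Hence $N(t)\le B(\varepsilon_\gamma\varepsilon_\alpha/t)^4$, and at every anchor

$$\Lambda_n\le Cn^{-1/3}(\varepsilon_\gamma\varepsilon_\alpha)^{2/3}. \tag{4}$$

Split the training sample into halves, with empirical measures $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$. For a finite index set $S$, let

$$\hat\chi_S=\hat\chi_{\rm DML}+\sum_{j\in S}\frac{\hat b_j\hat c_j}{\sigma_j},$$

where

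$$\hat b_j=\mathbb P^{(1)}[u_j(Z)\{Y-\hat\gamma(X)\}],\qquad \hat c_j=\mathbb Q_n[m(\tilde O,v_j)]-\mathbb P^{(2)}[\hat\alpha(Z)v_j(X)].$$

**Theorem 4.1 (Upper bounds).**

(a) On $\mathcal M_0$, the RMSE of $\hat\chi_{\rm DML}$ is at most $C(n^{-1/2}+D)$.

(b) If $W$ is absent, there is a set $S$, depending only on $\hat T$, $n$ and the radii, for which the RMSE of $\hat\chi_S$ on $\mathcal M$ is at most

$$C\big(n^{-1/2}+\min\{D,\varepsilon_T\varepsilon_\gamma\varepsilon_\alpha\}+\Lambda_n\big).$$

(c) Suppose that $W$ is absent, $\varepsilon_T\le n^{-1/6}$, $\varepsilon_\gamma+\varepsilon_\alpha\to0$ and $\varepsilon_\gamma\varepsilon_\alpha=o(n^{-1/3})$. With $S=\{j:\sigma_j\ge n^{-1/6}\}$,

$$\hat\chi_S-\chi=(\mathbb Q_n-Q)[m(\tilde O,\gamma)]+\mathbb P_n[\alpha(Z)\{Y-\gamma(X)\}]+o_P(n^{-1/2}).$$

The proof is in Appendix B.

## 5 Optimality and suboptimality of first-order debiasing

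### 5.1 Main results

**Theorem 5.1 (When first-order debiasing is optimal).**

(a) With or without a shared covariate, $\mathfrak M_n(\mathcal M_0)\asymp n^{-1/2}+D$.

(b) If $W$ is atomless and all five radii equal $\varepsilon$, then $\mathfrak M_n(\mathcal M)\asymp n^{-1/2}+\varepsilon^2$.

**Theorem 5.2 (The minimax rate without a shared covariate).** Let $W$ be absent, and suppose that one of the following holds:

(i) $\delta_\alpha\le B\varepsilon_T$;

(ii) $m(\tilde X,f)=f(\tilde X)$, $\hat a\ge1/B$, and $\mathcal Q$ consists of all laws with $dQ/d\mu_X\le2B$.

Then

$$\mathfrak M_n(\mathcal M)\asymp n^{-1/2}+\min\{D,\ \varepsilon_T\varepsilon_\gamma\varepsilon_\alpha\}+\Lambda_n.$$

Condition (i) loses no generality for a known functional. In that case $T^*(\alpha-\hat\alpha)=(\hat T-T)^*\hat\alpha$, so replacing $\delta_\alpha$ by $\min\{\delta_\alpha,B\varepsilon_T\}$ leaves $\mathcal M$ unchanged. Condition (ii) covers the unknown target laws of Examples 1.1 and 1.2.

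Call an estimator *first-order* if it equals $\mathbb P_n\phi+\mathbb Q_n\phi'$, where $\phi,\phi'$ may depend on the anchor and the radii but not on the sample.

**Corollary 5.3 (The cubic rate).** If $W$ is absent and all five radii equal $\varepsilon$, then at every anchor

$$\mathfrak M_n(\mathcal M)\asymp n^{-1/2}+\varepsilon^3.$$

Every first-order estimator has worst-case bias at least $c\varepsilon^2$ on $\mathcal M$.

**Remark 5.4 (Ill-posedness helps at fixed accuracy).** Suppose that $\sigma_j\asymp j^{-\nu}$, $\delta_\gamma=\varepsilon_\gamma$, $\delta_\alpha=\varepsilon_\alpha$ and $n\varepsilon_\gamma\varepsilon_\alpha\ge1$. Then

$$\Lambda_n\asymp\varepsilon_\gamma\varepsilon_\alpha\,(n\varepsilon_\gamma\varepsilon_\alpha)^{-2\nu/(4\nu+1)},$$

with constants that may also depend on $\nu$. The rate improves as the degree of ill-posedness $\nu$ grows.

### 5.2 Proof overview

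Each term in Theorem 5.2 has its own least favorable prior. A two-point prior gives $n^{-1/2}$.

For the triple product, we draw rapidly varying random signs $\xi(X)$ and $\zeta(Z)$ and make them slightly correlated. This creates a new singular direction of strength at most $\varepsilon_T$. The errors in $\gamma$ and $\alpha$ are then placed along $\xi$ and $\zeta$.

For $\Lambda_n$, the two errors are spread with common random signs over many singular directions of $\hat T$. Those directions are known, but the sample is too small to reveal that the signs agree. The proofs are in Appendix C.

## 6 Instantiating the theory under source conditions

Strong-norm guarantees for $\hat\gamma$ and $\hat\alpha$ are usually derived from source conditions. We now impose those conditions directly, and use black boxes only for well-posed learning tasks. In this section $W$ is absent and $n$ is large.

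Let $\mathcal Tf=\mathbb E_P[f(X)\mid Z]$, viewed as an operator from $L^2(P_X)$ to $L^2(P_Z)$. Fix $\beta_\gamma,\beta_\alpha\in[0,1]$. Let $\mathcal S$ be the set of pairs in $\mathcal P$ that have solutions

$$\gamma=(\mathcal T^*\mathcal T)^{\beta_\gamma/2}w,\qquad \alpha=(\mathcal T\mathcal T^*)^{\beta_\alpha/2}w',\qquad \|w\|_{L^2(P)},\|w'\|_{L^2(P)}\le L.$$

For the lower bounds only, assume that $\hat\gamma=\hat T^*h_Z$ and $\hat\alpha=\hat Th_X$ with $\|h_X\|,\|h_Z\|\le B$, and that $L$ exceeds a constant depending on $B$.

### 6.1 A first-stage model

**Theorem 6.1.** Let $0<\varepsilon\le1$. If $\beta_\gamma+\beta_\alpha>1$, or if $\varepsilon\ge n^{-1/4}\log n$, then

$$\mathfrak M_n\big(\mathcal S\cap\{\|T-\hat T\|\le\varepsilon\}\big)\asymp n^{-1/2}+\varepsilon^{1+\beta_\gamma+\beta_\alpha}.$$

The optimal estimator uses no black box other than the estimated law of $(X,Z)$.

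### 6.2 Regression oracles

An *$\varepsilon$-accurate regression oracle* is fixed before the sample is drawn and may depend on $(P,Q)$. With all errors measured in $L^2(P)$, it provides:

- estimates of $\mathbb E_P[Y\mid Z]$ and of the Riesz representer $\mathcal T^*\alpha$, each within $\varepsilon$;
- for any query $f(X)$, an estimate of $\mathcal Tf$ within $\varepsilon\|f\|_{L^2(P)}$;
- for any query $g(Z)$, an estimate of $\mathcal T^*g$ within $\varepsilon\|g\|_{L^2(P)}$.

An estimator may make any finite number of queries, chosen adaptively after seeing the data.

**Theorem 6.2.** Let $n^{-1/2}\le\varepsilon\le1$ and $\beta=\max\{\beta_\gamma,\beta_\alpha\}$. The minimax risk over $\mathcal S$ and over all $\varepsilon$-accurate regression oracles is of order

$$n^{-1/2}+\varepsilon^{(1+2\beta)/(1+\beta)}.$$

Dependence on the larger source exponent is the source-condition double robustness of Bennett et al. (2023), who obtain it for adversarial learners. Theorem 6.2 identifies it as the exact limit of regression oracles. With a first-stage model, the two exponents add.

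For $\beta_\gamma=\beta_\alpha=1$, root-$n$ estimation requires $\varepsilon\lesssim n^{-1/3}$ from a regression oracle, but only $\varepsilon\lesssim n^{-1/6}$ from a first-stage model. The proofs are in Appendix D.

## 7 Conclusion

For inverse problems, the structure-agnostic optimality of first-order debiasing depends on the available black boxes and on whether the two sides share a covariate. Without a shared covariate, a first-stage model reduces the optimal nuisance error from quadratic to cubic.

The results have limits. The improved estimators need an upper bound on $\varepsilon_T$. With both a shared covariate and a first stage, we have treated only atomless $W$ and equal radii. Nonlinear moment conditions, source exponents above one, and the range excluded from Theorem 6.1 remain open here.

# Appendix

## A Fuzzy hypotheses and technical lemmas

We use the following standard form of the method of fuzzy hypotheses.

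**Lemma A.1.** Suppose that one prior gives mass at least $0.9$ to members of the class with $\chi\le v$, and another gives mass at least $0.9$ to members with $\chi\ge v+2s$. If the two mixture laws of the data are within $0.1$ in total variation, then $\mathfrak M_n\ge s$.

*Proof.* Threshold an estimator at $v+s$. The two error probabilities of this test sum to at least $0.9$. After discarding the exceptional prior mass, some member of the class has estimation error at least $s$ with probability at least $0.35>1/4$. ∎

The next lemma is stated with $W$ absent. When $W$ is present, we apply it within each slice $\{W=w\}$, using conditional inner products. The scalars $\kappa$ and $\tau$ then become bounded functions of $W$, and $\chi$ is the average of its slice values.

Define

$$\psi=\frac{\hat a-\mathbb E_\mu\hat a}{\operatorname{Var}_\mu(\hat a)},\qquad\omega=\hat T\psi.$$

Since $\hat a=\hat T^*\hat\alpha$ is bounded by $B$, both functions are bounded by $2B^2$. They are centered, and $\langle\hat a,\psi\rangle=\langle\hat\alpha,\omega\rangle=1$.

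**Lemma A.2 (A solvable family).** There is $c_0>0$ with the following property. Let $T_1=\hat T+\sigma\,\zeta\otimes\xi$, where $0\le\sigma\le c_0$, the functions $\xi,\zeta$ take values $\pm1$, and

$$\xi\perp1,\hat\gamma,\hat a,\qquad\zeta\perp1,\hat\alpha.$$

Let $\|f\|,\|g\|\le c_0$ and $g\perp1$. Then

$$p_{f,g}(x,z,y)=\hat p(x,z,y)+\sigma\xi(x)\zeta(z)-\omega(z)(T_1^*g)(x)+y\,(T_1f)(z)$$

is a density with marginals $\mu_X,\mu_Z$. Together with $\hat Q$, it defines a member of $\mathcal P$. Setting

$$\kappa=\frac1{1-\langle\omega,g\rangle}\in[1/2,2],\qquad\tau=\kappa\langle g,\hat r+T_1f\rangle,$$

we have

$$T=(I-\omega\otimes g)T_1=T_1(I-\psi\otimes T_1^*g), \tag{5}$$

$$\gamma=\hat\gamma+f+\tau\psi,\qquad\alpha=\hat\alpha+\kappa g,\qquad\chi=\chi_0+\langle\hat a,f\rangle+\tau. \tag{6}$$

Moreover,

$$\begin{aligned}
&\|\gamma-\hat\gamma\|\le\|f\|+C|\tau|,&&\|T(\gamma-\hat\gamma)\|\le C(\|T_1f\|+|\tau|),\\
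&\|\alpha-\hat\alpha\|\le2\|g\|,&&\|T^*(\alpha-\hat\alpha)\|=\|T_1^*g\|,\qquad\|T-T_1\|\le C\|T_1^*g\|.
\end{aligned}\tag{7}$$

*Proof.* The kernel of $T_1$ is bounded by $B+1$. Hence $|T_1f|$ and $|T_1^*g|$ are at most $(B+1)c_0$ pointwise, which gives the density bounds for small $c_0$. The marginals are unchanged because $\xi,\zeta,\omega,y$ and $T_1^*g$ are centered.

The orthogonality conditions give $T_1\hat\gamma=\hat r$, $T_1\psi=\omega$ and $T_1^*\hat\alpha=\hat a$. From the density we read off $T=T_1-\omega\otimes T_1^*g$, which is (5), and $r=\hat r+T_1f$.

For the functions in (6),

$$T\gamma=r+\omega\{\tau-\langle g,r\rangle-\tau\langle g,\omega\rangle\}=r.$$

Since $\langle\omega,\alpha\rangle=1+\kappa\langle\omega,g\rangle=\kappa$, we also have $T^*\alpha=T_1^*(\alpha-\kappa g)=\hat a$. Thus both are solutions, and $\chi=\langle\hat a,\gamma\rangle$ has the stated value. The bounds (7) follow from (5) and (6). ∎

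**Paired signs.** Lyapunov's theorem has the following conditional form (Dynkin and Evstigneev, 1976). If the law of $X$ given $W$ is atomless and $h$ is an integrable vector function, there is a measurable set $A$ with $\mathbb E[h1_A\mid W]=\frac12\mathbb E[h\mid W]$.

Let $M$ be a power of two, and fix a finite list of integrable functions that includes $1$. Repeated halving gives $2M$ cells, each carrying a fraction $1/(2M)$ of the conditional integral of every listed function. Group the cells in pairs. Let $\xi$ equal $\theta_i$ and $-\theta_i$ on the two cells of pair $i$, where the $\theta_i$ are independent fair signs.

Within each slice, $\xi$ is orthogonal to the listed functions. By Cauchy–Schwarz on each pair, every fixed $h$ satisfies

$$\mathbb E\langle h,\xi\rangle^2\le\|h\|^2/M. \tag{8}$$

Construct $\zeta(Z)$ in the same way, with independent signs. We choose the lists so that Lemma A.2 applies.

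**Lemma A.3 (A hidden singular direction).** Fix $n$ and $\sigma,s_\gamma,s_\alpha\in(0,c_0/2]$. In Lemma A.2, take either

(I) $f=s_\gamma\xi$ and $g=s_\alpha\zeta$; or

(II) when $W$ is absent, $f=(s_\gamma/\sigma)T_1^*\zeta$ and $g=(s_\alpha/\sigma)T_1\xi$.

As $M\to\infty$, the mixture law of the training sample converges to $\hat P^{\otimes n}$ in total variation, and $\chi\to\chi_0+\sigma s_\gamma s_\alpha$ in probability. With probability tending to one:

- the strong errors are at most $Cs_\gamma$ and $Cs_\alpha$;
- the weak errors are at most $C\sigma s_\gamma$ and $C\sigma s_\alpha$;
- $\|r-\hat r\|\le C\sigma s_\gamma$ and, if $W$ is absent, $\|T-T_1\|\le C\sigma s_\alpha$.

*Proof.* Write $o(1)$ for a term whose $L^2$ norm tends to zero in probability. Applying (8) to the rows and columns of the kernel of $\hat T$ gives $\hat T\xi=o(1)$ and $\hat T^*\zeta=o(1)$. Under either choice, $g\perp1$ and

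$$f=s_\gamma\xi+o(1),\quad g=s_\alpha\zeta+o(1),\quad T_1f=\sigma s_\gamma\zeta+o(1),\quad T_1^*g=\sigma s_\alpha\xi+o(1).$$

Under (II), the norm conditions of Lemma A.2 fail with vanishing probability, and on that event we use the anchor.

By (8), $\kappa=1+o(1)$ and $\tau=\sigma s_\gamma s_\alpha+o(1)$. Also $\langle\hat a,f\rangle=o(1)$. The claims about $\chi$ and the errors now follow from (6) and (7).

Next, $p_{f,g}=p'+o(1)$, where

$$p'=\hat p+\sigma\xi\zeta-\sigma s_\alpha\omega\xi+\sigma s_\gamma y\zeta$$

is a density. Since $n$ is fixed, it suffices to treat $p'$.

Suppose that the points $x_i$ lie in distinct pairs of cells, and so do the points $z_i$. Then the $2n$ values $\xi(x_i),\zeta(z_i)$ are independent fair signs. On this set the mixture of $p'^{\otimes n}$ equals $\hat p^{\otimes n}$. Its complement has $\hat P^{\otimes n}$-probability at most $n^2/M$. ∎

## B Proof of Theorem 4.1

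Put $f=\gamma-\hat\gamma$ and $g=\alpha-\hat\alpha$. By (3), $\hat\chi_{\rm DML}$ has mean $\chi-\langle g,Tf\rangle$. Its variance is at most $C/n$, and $|\langle g,Tf\rangle|\le D$. This proves (a).

Now let $W$ be absent, and suppose that $\sigma_j\ge\varepsilon_T$ for all $j\in S$. Put

$$\Delta=T-\hat T,\qquad K=\sum_{j\in S}\sigma_j^{-1}v_j\otimes u_j.$$

Let $\Pi_U$ and $\Pi_V$ project onto the spans $U$ and $V$ of the selected $u_j$ and $v_j$. Then $\hat TK=\Pi_U$ and $K\hat T=\Pi_V$. Also $\|K\|\|\Delta\|\le1$, so $\|KT\|,\|TK\|\le2$.

**Bias.** The vectors $\hat b$ and $\hat c$ are independent, with means $b_j=\langle u_j,Tf\rangle$ and $c_j=\langle g,Tv_j\rangle$. Therefore

$$\chi-\mathbb E\hat\chi_S=\langle g,(T-TKT)f\rangle.$$

Expanding,

$$T-TKT=\sum_{j\notin S}\sigma_ju_j\otimes v_j+\Delta-\Pi_U\Delta-\Delta\Pi_V-\Delta K\Delta.$$

With $f_j=\langle f,v_j\rangle$ and $g_j=\langle g,u_j\rangle$, this gives

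$$|\mathbb E\hat\chi_S-\chi|\le\sum_{j\notin S}\sigma_j|f_jg_j|+4\varepsilon_T\varepsilon_\gamma\varepsilon_\alpha. \tag{9}$$

**Variance.** Boundedness and the condition on $\mathcal Q$ show that the covariance matrices of $\hat b$ and $\hat c$ are at most $(C/n)I$. Split the correction term into its mean, two linear parts and a bilinear part. This yields

$$\operatorname{Var}\Big(\sum_{j\in S}\frac{\hat b_j\hat c_j}{\sigma_j}\Big)\le\frac Cn\big(\|KTf\|^2+\|K^*T^*g\|^2\big)+\frac C{n^2}\sum_{j\in S}\sigma_j^{-2}. \tag{10}$$

The first term is at most $C(\varepsilon_\gamma^2+\varepsilon_\alpha^2)/n$.

**Part (b).** If $\varepsilon_T\varepsilon_\gamma\varepsilon_\alpha\ge D$, take $S=\emptyset$ and use (a).

Otherwise $\varepsilon_T\varepsilon_\gamma<\delta_\gamma$, so $\|\hat Tf\|\le2\delta_\gamma$. Hence

$$\sum_j\frac{f_j^2}{e_\gamma(\sigma_j)^2}\le\frac{\|f\|^2}{\varepsilon_\gamma^2}+\frac{\|\hat Tf\|^2}{\delta_\gamma^2}\le5.$$

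The same bound holds for $g$ and $e_\alpha$.

Given $t>0$, put $t'=\max\{t,\varepsilon_T\varepsilon_\gamma\varepsilon_\alpha\}$ and $S=\{j:R(\sigma_j)>t'\}$. Then $\sigma_j>\varepsilon_T$ on $S$. By Cauchy–Schwarz, the sum in (9) is at most $5t'$. The sum in (10) is at most $N(t)$. Choosing $t$ to nearly attain $\Lambda_n$ proves (b).

**Part (c).** By (9), the bias is at most $5n^{-1/6}\varepsilon_\gamma\varepsilon_\alpha=o(n^{-1/2})$. Since $\sum_{j\in S}\sigma_j^{-2}\le Bn^{2/3}$, the variance (10) is $o(1/n)$. Finally, the density bound and the condition on $\mathcal Q$ show that the summands in (2) are within $C(\varepsilon_\gamma+\varepsilon_\alpha)$ in $L^2$ of their values at $(\gamma,\alpha)$. The corresponding centered averages therefore differ by $o_P(n^{-1/2})$. ∎

## C Proofs of the results in Section 5

The upper bounds follow from Theorem 4.1. It suffices to prove each term of a lower bound separately.

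### C.1 The parametric term

In Lemma A.2, take $\sigma=0$, $g=0$ and $f=cn^{-1/2}\psi$. The resulting pair lies in $\mathcal M$, because $\delta_\gamma\ge n^{-1/2}$. It has $\chi=\chi_0+cn^{-1/2}$. The Kullback–Leibler divergence of its $n$-sample law from that of the anchor is at most $Cc^2$. For small $c$, Pinsker's inequality and Lemma A.1 give $\mathfrak M_n\gtrsim n^{-1/2}$.

### C.2 Proof of Theorem 5.1

For (a), apply Lemma A.3(I) with

$$s_\gamma=c\varepsilon_\gamma,\qquad s_\alpha=c\varepsilon_\alpha,\qquad\sigma=c\min\{\delta_\gamma/\varepsilon_\gamma,\ \delta_\alpha/\varepsilon_\alpha\}.$$

For small $c$, the alternatives lie in $\mathcal M_0$ with probability tending to one. Their separation from the anchor tends to $c^3D$. Lemma A.1 completes the proof.

For (b), put $b(W)=\operatorname{Cov}_\mu(\hat\alpha,\hat r\mid W)$. Let $\vartheta(W)$ be paired signs on the space of $W$, orthogonal to $1$ and $b$. With $s=c\varepsilon$, apply Lemma A.2 in each slice, taking

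$$\sigma=0,\qquad f=\pm s\vartheta\psi,\qquad g=s\vartheta\,(\hat\alpha-\mathbb E_\mu[\hat\alpha\mid W]).$$

By (7), all five errors are at most $Cs$ in every slice. Both choices of sign therefore give members of $\mathcal M$.

Here $\kappa=(1+s\vartheta)/(1-s^2)$ and $\tau=\kappa(s\vartheta b\pm s^2)$. Averaging (6) over $W$ gives

$$\chi=\chi_0+\frac{s^2(\mathbb E_\mu b\pm1)}{1-s^2}.$$

Both densities are affine in $\vartheta(w)$, with constant term $\hat p$. As in Lemma A.3, both mixtures are within $n^2/M$ of $\hat P^{\otimes n}$. Lemma A.1 gives the lower bound $s^2$. ∎

### C.3 Proof of Theorem 5.2

**The triple product.** Repeat the proof of Theorem 5.1(a) with

$$\sigma=c\min\{\varepsilon_T,\ \delta_\gamma/\varepsilon_\gamma,\ \delta_\alpha/\varepsilon_\alpha\}.$$

Now also $\|T-\hat T\|\le C\sigma\le\varepsilon_T$. The separation tends to $c^3\min\{D,\varepsilon_T\varepsilon_\gamma\varepsilon_\alpha\}$.

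**The spectral term.** We choose $c$ small and then $C_0$ large. By Section C.1, we may assume that $\Lambda_n\ge C_0n^{-1/2}$. First suppose that condition (i) holds.

*Step 1: the prior.* Put $t=\Lambda_n/2$. The definition of $\Lambda_n$ gives $N(t)\ge n^2t^2\ge2$. In particular, $t<D\le\delta_\gamma$.

Remove $j=0$ from $\{j:R(\sigma_j)>t\}$. Divide the remaining indices according to whether $e_\gamma(\sigma_j)\ge e_\alpha(\sigma_j)$. One of the two parts, call it $S$, satisfies

$$N:=\sum_{j\in S}\sigma_j^{-2}\ge n^2t^2/4.$$

For $j\in S$, set

$$F_j=c\,e_\gamma(\sigma_j)\sqrt{\frac{t}{NR(\sigma_j)}},\qquad G_j=c\,e_\alpha(\sigma_j)\sqrt{\frac{t}{NR(\sigma_j)}}.$$

With independent fair signs $\theta_j$, let

$$f=\sum_{j\in S}\theta_j\frac{F_j}{\sigma_j}v_j,\qquad g=\sum_{j\in S}\theta_j\frac{G_j}{\sigma_j}u_j.$$

Since $t<R(\sigma_j)$ on $S$,

$$\|f\|\le c\varepsilon_\gamma,\quad\|\hat Tf\|\le c\delta_\gamma,\quad\|g\|\le c\varepsilon_\alpha,\quad\|\hat T^*g\|\le c\delta_\alpha.$$

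Since $F_jG_j=c^2t/(N\sigma_j)$,

$$\langle g,\hat Tf\rangle=c^2t,\qquad\sum_{j\in S}F_j^2G_j^2=\frac{c^4t^2}{N}\le\frac{4c^4}{n^2}. \tag{11}$$

Use Lemma A.2 with $\sigma=0$. The alternative is $p_{f,g}$. The null is $p_{f,0}$ if $F_j\ge G_j$ on $S$, and $p_{0,g}$ otherwise.

*Step 2: feasibility and separation.* The random variables $\langle\hat a,f\rangle=\langle\hat\alpha,\hat Tf\rangle$ and $\langle g,\hat r\rangle=\langle\hat T^*g,\hat\gamma\rangle$ have mean zero. Their standard deviations are at most $B/\sqrt N\le8Bt/C_0^2$. For large $C_0$, with probability at least $0.9$ both are at most $c^2t/10$ in absolute value.

On this event $|\tau|\le3c^2t\le3c^2\delta_\gamma$. By (7) and condition (i), the null and the alternative both lie in $\mathcal M$. By (6), $\chi-\chi_0\ge0.35c^2t$ under the alternative, and $\chi-\chi_0\le0.2c^2t$ under the null.

*Step 3: indistinguishability.* We have $p_{f,g}=(p_{2f,0}+p_{0,2g})/2$. The training sample can therefore be generated by tossing coins between two $n$-samples, drawn from $p_{2f,0}$ and $p_{0,2g}$ independently given $\theta$. It suffices to bound the divergence in this two-sample experiment.

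Suppose that $F_j\ge G_j$ on $S$. The other case follows by exchanging the two samples. The first sample has the same mixture law under both hypotheses. Under the null, the second sample is independent of it and has law $\hat P^{\otimes n}$.

Under the alternative, let $\bar\theta_{j,i}$ be the posterior mean of $\theta_j$ given the first sample and the first $i-1$ points of the second. The predictive density of the next point is

$$\hat p-2\omega(z)\sum_{j\in S}\bar\theta_{j,i}G_jv_j(x).$$

The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}\le C\sum_{i=1}^n\sum_{j\in S}G_j^2\,\mathbb E\bar\theta_{j,i}^2.$$

Revealing all the data and all the other signs can only increase $\mathbb E\bar\theta_{j,i}^2$. Given the other signs, let $\ell_\pm$ be the density of all $2n$ points when $\theta_j=\pm1$. Then

$$\mathbb E\bar\theta_{j,i}^2\le\mathbb E\int\frac{(\ell_+-\ell_-)^2}{2(\ell_++\ell_-)}\le\mathbb E\int\big(\sqrt{\ell_+}-\sqrt{\ell_-}\big)^2\le Cn(F_j^2+G_j^2).$$

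The last step uses subadditivity of the squared Hellinger distance and the lower bound on the densities. Since $G_j\le F_j$, (11) gives

$$\mathrm{KL}\le Cn^2\sum_{j\in S}F_j^2G_j^2\le Cc^4.$$

For small $c$, Pinsker's inequality and Lemma A.1 yield $\mathfrak M_n\gtrsim\Lambda_n$.

*Condition (ii).* Use the same $f$ and $g$, with training density $\hat p+y\hat Tf$ and target density $\hat a+\hat T^*g$. Then $T=\hat T$, $\gamma=\hat\gamma+f$ and $\alpha=\hat\alpha+g$, so feasibility is immediate. The target value is

$$\chi_0+\langle\hat a,f\rangle+\langle g,\hat r\rangle+\langle g,\hat Tf\rangle.$$

The separation in Step 2 still holds. Step 3 applies with the training and target samples as its two samples, because $\hat a\ge1/B$. ∎

### C.4 Proof of Corollary 5.3

Condition (i) holds. By (4), $\Lambda_n\le Cn^{-1/3}\varepsilon^{4/3}$. This is at most $Cn^{-1/2}$ if $\varepsilon\le n^{-1/8}$, and at most $C\varepsilon^4$ otherwise. Theorem 5.2 gives the stated rate.

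For the second claim, take $\sigma=0$, $f=c\varepsilon v_1$ and $g=c\varepsilon u_1$. By (7), the four densities $p_{\pm f,\pm g}$ define members of $\mathcal M$. They satisfy

$$p_{f,g}-p_{-f,g}-p_{f,-g}+p_{-f,-g}=0.$$

The same alternating sum of the expectations of a first-order estimator therefore vanishes. By (6), the alternating sum of the target values is at least $2\langle g,\hat Tf\rangle=2c^2\sigma_1\varepsilon^2$.

Finally, $1/B\le\operatorname{Var}_\mu(\hat a)\le\sigma_1^2B^2$, so $\sigma_1\ge B^{-3/2}$. One of the four biases is thus at least a constant multiple of $\varepsilon^2$. ∎

## D Proofs of the results in Section 6

We use the moment inequality $\|A^\beta h\|\le\|Ah\|^\beta\|h\|^{1-\beta}$, valid for a positive operator $A$ and $\beta\in[0,1]$.

### D.1 The lower bounds

Use Lemma A.3(II), adding $h_X$ and $h_Z$ to the orthogonality lists of $\xi$ and $\zeta$. The marginals are unchanged, so $\mathcal T=T$.

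**Source conditions.** We claim that the alternatives lie in $\mathcal S$, with probability tending to one, whenever $s_\gamma\le\sigma^{\beta_\gamma}$ and $s_\alpha\le\sigma^{\beta_\alpha}$. Orthogonality gives

$$\hat\gamma=T_1^*h_Z,\qquad\hat\alpha=T_1h_X,\qquad\psi=\frac{T_1^*(\hat\alpha-\mathbb E_\mu\hat\alpha)}{\operatorname{Var}_\mu(\hat a)}.$$

For small $c_0$, both factors multiplying $T_1$ in (5) have inverses of norm at most $2$. Hence every $T_1^*h$ equals $T^*h'$ for some $\|h'\|\le2\|h\|$, and likewise for $T_1h$ and $T$.

If $\phi=T^*h'$, then polar decomposition and the moment inequality give

$$\phi=(T^*T)^{\beta_\gamma/2}w,\qquad\|w\|\le\|\phi\|^{1-\beta_\gamma}\|h'\|^{\beta_\gamma}.$$

For $\phi=\hat\gamma+\tau\psi$, this bound is at most $C$. For $\phi=f$, it is at most $Cs_\gamma\sigma^{-\beta_\gamma}\le C$. The same argument applies to $\hat\alpha$ and $\kappa g$, which proves the claim.

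The anchor and the alternative of Section C.1 lie in $\mathcal S$ for the same reason. For that alternative, $T=\hat T$ and $\|r-\hat r\|\le n^{-1/2}$, so an oracle may return the anchor's answers. This gives the parametric term in both theorems.

**Theorem 6.1.** Take $\sigma=c\varepsilon$, $s_\gamma=c\sigma^{\beta_\gamma}$ and $s_\alpha=c\sigma^{\beta_\alpha}$. Then $\|T-\hat T\|\le\varepsilon$ with probability tending to one. Lemmas A.1 and A.3 give a lower bound of order $\varepsilon^{1+\beta_\gamma+\beta_\alpha}$.

**Theorem 6.2.** Take $\sigma=c\varepsilon^{1/(1+\beta)}$ and $s_\gamma=s_\alpha=c\sigma^\beta$. With probability tending to one, $\|r-\hat r\|\le\varepsilon$ and $\|T-T_1\|\le\varepsilon/2$.

Let the oracle return the anchor's answer whenever that answer is admissible, and the true answer otherwise. Its initial estimates are then $\hat r$ and $\hat a$. It gives the anchor's answer to a query $h(X)$ whenever $|\langle h,\xi\rangle|\le\varepsilon\|h\|/2$. The same holds for a query $h(Z)$, with $\zeta$ in place of $\xi$.

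Fix an estimator, and consider its run with the anchor's answers. If the data are drawn from the anchor independently of the signs, so are its finitely many queries. By (8) and dominated convergence, the probability that some query violates the condition above tends to zero as $M\to\infty$.

Under the alternative, the joint law of the signs and the data has likelihood ratio at most $(2B^2)^n$ with respect to that independent law. This bound does not depend on $M$. The actual run therefore agrees with the anchor run with probability tending to one.

The anchor run uses no information about $P$ beyond the sample. Lemmas A.1 and A.3 thus give a lower bound of order

$$\sigma^{1+2\beta}\asymp\varepsilon^{(1+2\beta)/(1+\beta)}.\qquad∎$$

### D.2 The upper bound in Theorem 6.1

Put $\lambda=\max\{2\varepsilon,\ n^{-1/4}\log n\}$ and $S=\{j:\sigma_j\ge\lambda\}$. Use the notation $K,\Delta,\Pi_U,\Pi_V$ of Appendix B. Then

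$$\|K\Delta\|,\|\Delta K\|\le\tfrac12,\qquad\sum_{j\in S}\sigma_j^{-2}\le B\lambda^{-4}\le\frac{Bn}{\log^4n}.$$

**Approximation.** The marginal density $p_X=T^*1$ satisfies $\|p_X-1\|\le\varepsilon$. We also have $\mathcal T^*h-T^*h=(1-p_X)\mathcal T^*h$ and $\|\mathcal T^*h\|_\infty\le C\|h\|$. Hence

$$\|\mathcal T^*h-\hat T^*h\|\le C\varepsilon\|h\|.$$

Splitting the singular values of $\mathcal T$ at $\lambda$ gives $\gamma=\mathcal T^*h+\rho$, with $\|h\|\le C\lambda^{\beta_\gamma-1}$ and $\|\rho\|\le C\lambda^{\beta_\gamma}$. Since $\|(I-\Pi_V)\hat T^*\|\le\lambda$, and by the symmetric argument for $\alpha$,

$$\|(I-\Pi_V)\gamma\|\le C\lambda^{\beta_\gamma},\qquad\|(I-\Pi_U)\alpha\|\le C\lambda^{\beta_\alpha}.$$

**Bias.** We use the duality argument for Galerkin approximations (see Pierce and Giles, 2000). On $V$, the map $f\mapsto f+K(r-Tf)$ has linear part $-K\Delta$. It therefore has a fixed point $\gamma_\lambda\in V$.

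The error $d=\gamma-\gamma_\lambda$ satisfies $KTd=0$. Thus $\Pi_Vd=-K\Delta d$, which gives $\|d\|\le2\|(I-\Pi_V)\gamma\|$. Also $\Pi_UTd=0$, which gives $\|Td\|\le(\lambda+\varepsilon)\|d\|$. Therefore

$$|\chi-\langle a,\gamma_\lambda\rangle|=|\langle(I-\Pi_U)\alpha,Td\rangle|\le C\lambda^{1+\beta_\gamma+\beta_\alpha}.$$

**Estimation.** We estimate the Neumann series for $\gamma_\lambda$ from independent folds, in the spirit of Robins et al. (2008) and Kong and Valiant (2018). Let $J=\lceil\log_2n\rceil$. Take disjoint folds of sizes $n_l=\lfloor n/\{2(J-l+1)^2\}\rfloor$, with empirical measures $\mathbb P^{(l)}$, for $l=1,\dots,J$. Set $f_0=0$ and

$$f_l=f_{l-1}+\sum_{j\in S}\sigma_j^{-1}\,\mathbb P^{(l)}[u_j(Z)\{Y-f_{l-1}(X)\}]\,v_j.$$

The estimator is $\mathbb Q_n[m(\tilde O,f_J)]$.

We can write

$$f_l-\gamma_\lambda=-K\Delta(f_{l-1}-\gamma_\lambda)+K\eta_l,$$

where the $\eta_l\in U$ are martingale differences. By the density bound, the conditional covariance of $\eta_l$ is at most $C(1+\|f_{l-1}\|^2)I/n_l$. Since $\sum_{j\in S}\sigma_j^{-2}=o(n_l)$ uniformly in $l$,

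$$\mathbb E\|f_l-\gamma_\lambda\|^2\le\tfrac14\,\mathbb E\|f_{l-1}-\gamma_\lambda\|^2+o(1)\big(1+\mathbb E\|f_{l-1}\|^2\big).$$

By induction, $\mathbb E\|f_l\|^2\le C$ for all $l$.

Unrolling the recursion and using $a=T^*\alpha$ gives

$$\langle a,f_J-\gamma_\lambda\rangle=O(2^{-J})+\sum_{l=1}^J\big\langle\alpha,\,TK(-\Delta K)^{J-l}\eta_l\big\rangle.$$

The sum has mean zero and variance at most $C\sum_l4^{l-J}/n_l\le C/n$. The target sample adds variance at most $C/n$. The RMSE is thus at most $C(n^{-1/2}+\lambda^{1+\beta_\gamma+\beta_\alpha})$, which is the stated rate under either hypothesis of the theorem. ∎

### D.3 The upper bound in Theorem 6.2

In this proof, norms and inner products are those of $L^2(P)$. We may assume that $\varepsilon\le1/100$, since otherwise the zero estimator suffices. We solve each inverse problem by gradient descent on the Tikhonov objective.

Let $\lambda=10\varepsilon^{1/(1+\beta_\gamma)}\le1$ and $f_0=0$. At step $k$, let $\rho_k$ be the oracle's estimate of $\mathcal Tf_k$ minus its estimate of $\mathbb E_P[Y\mid Z]$. Let $H_k$ be its estimate of $\mathcal T^*\rho_k$. For a small constant $\eta>0$, set

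$$f_{k+1}=f_k-\eta(H_k+\lambda^2f_k).$$

Write $d_k=f_k-\gamma$ and $\mathcal E_k^2=\|\mathcal Td_k\|^2+\lambda^2\|d_k\|^2$. Note that $\varepsilon\|d_k\|\le\mathcal E_k/10$. The oracle guarantees give

$$\|\rho_k-\mathcal Td_k\|\le\mathcal E_k/10+C\varepsilon,\qquad\|H_k-\mathcal T^*\rho_k\|\le\varepsilon\|\rho_k\|.$$

The source condition and the moment inequality give

$$\lambda^2|\langle d_k,\gamma\rangle|\le L\lambda^2\|\mathcal Td_k\|^{\beta_\gamma}\|d_k\|^{1-\beta_\gamma}\le C\varepsilon\,\mathcal E_k.$$

Combining these bounds with $\lambda^2\le C\varepsilon$,

$$\langle d_k,H_k+\lambda^2f_k\rangle\ge\tfrac12\mathcal E_k^2-C\varepsilon^2,\qquad\|H_k+\lambda^2f_k\|\le C(\mathcal E_k+\varepsilon).$$

For small $\eta$, it follows that

$$\|d_{k+1}\|^2\le\|d_k\|^2-\tfrac\eta2\,\mathcal E_k^2+C\varepsilon^2.$$

Summing over the first $\lceil\varepsilon^{-2}\rceil$ steps shows that the average of $\mathcal E_k^2$ is at most $C\varepsilon^2$. By convexity, the averaged iterate has weak error at most $C\varepsilon$ and strong error at most $C\varepsilon^{\beta_\gamma/(1+\beta_\gamma)}$.

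Exchanging $X$ and $Z$ gives an estimate of $\alpha$ with the same guarantees, with $\beta_\alpha$ in place of $\beta_\gamma$. Neither estimate depends on the sample. Insert them into (2). The bias is at most $C\varepsilon\cdot\varepsilon^{\beta/(1+\beta)}$. The variance is at most $C/n$, because the estimates have bounded $L^2$ norms and the joint density is bounded. ∎
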